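\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathcal U}

\title{Optimal advertising with carryover effect, mean field terms\\ and nonnegative goodwill}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gozzi, Masiero and Rosestolato, 2024 (\cite{GMR}) solved a mean field advertising problem with delay in the control, for a reward linear in the goodwill and quadratic in the spending. They left state and control constraints open. We study the problem when the goodwill must stay nonnegative almost surely and the spending lies in a closed interval. The noise is additive and nonzero, and the lags are described by any finite nonnegative measure on a bounded interval. Let $K(t)$ be the mass of the lags not exceeding $t$. We prove that a square integrable admissible control exists if and only if the initial goodwill is positive, the interval is unbounded above, and
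\[
\int_0^1\sqrt{\log^+\big(1/K(\rho^2)\big)}\,d\rho<\infty .
\]
For every such kernel, and for rewards of at most quadratic growth that are quadratically coercive in the spending, we estimate from both sides the blow-up of the value function at zero goodwill. If the rewards are also concave, and strongly so in the spending, the optimal control is unique and is a feedback. For the reward of \cite{GMR} we extend the fundamental identity and the verification theorem to the constrained problem, and we find the exact Gaussian rate at which the constraint becomes negligible for large initial goodwill.
\end{abstract}

\textbf{Key words}: Mean field control; Optimal advertising; Delay in the control; State constraints; Chaining.

\tableofcontents

\section{Introduction}

Dynamic models of advertising go back to \cite{VW} and \cite{NA}. In the second of these, spending builds up a stock called goodwill. Stochastic versions in which the spending acts with a lag, the carryover effect, were developed in \cite{GM,GMS}; see \cite{dF,GuM} for later work.

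In \cite{GMR} the model is extended to a planner who manages a large population of agents interacting through the mean goodwill and the mean spending. The main result there is a verification theorem for a reward that is linear in the goodwill and quadratic in the spending (the LQ case): the optimal control is deterministic and explicit. Mean field advertising problems with memory are also studied as games in \cite{ANV,RR,SW,Fon}, and as limits of controlled particle systems in \cite{dFGSW}.

A footnote in \cite[Section 2]{GMR} sets aside state and control constraints, to be verified afterwards or treated in later work. For the basic constraint, that goodwill be nonnegative, the verification always fails, because a deterministic control makes the goodwill Gaussian. Our aim is to treat the problem with this constraint, together with a constraint on the spending.

For deterministic advertising with delay, nonnegativity is part of the model in \cite{FFG}. For diffusions without delay, almost sure state constraints are classical. With a quadratic cost the value blows up logarithmically at the boundary \cite{LL}, and the problem can be solved by conditioning \cite{Fuh}; see also \cite{DE}. The methods of \cite{LL,Fuh} use a control that acts directly along the noise. Necessary conditions for a delayed mean field problem with a state constraint are given in \cite{CW}. We know of no earlier result that decides whether a control acting through a distributed lag can enforce an almost sure constraint against additive noise, or at what cost.

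We answer both questions for every nonnegative lag measure. Let $K(t)$ be the mass of the lags not exceeding $t$. If the initial goodwill $x$ is positive and the spending is not capped, the constraint can be met with square integrable spending exactly when
\begin{equation}\label{D}
\int_0^1\sqrt{\log^+\frac1{K(\rho^2)}}\;d\rho<\infty .
\end{equation}
So advertising need not have any instantaneous effect, but the absence of a dead time is not enough. Truncated gamma or lognormal lags satisfy \eqref{D}, whereas truncated inverse Gaussian lags do not. Under the quadratic growth and coercivity conditions of Assumption \ref{A2}, one formula in $K$ describes the value function as $x\downarrow0$, up to constant factors in the value and in $x$. The blow-up can be logarithmic, polynomial or exponential (Theorem \ref{main} and Corollary \ref{ex}).

In the LQ case we prove a verification theorem based on an identity that contains the one of \cite{GMR}. We obtain the optimal control as a limit of controls that are explicit in terms of a multiplier, with an error bound. We do not obtain a closed formula for the limit.

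The integral in \eqref{D} has the form of Dudley's entropy integral \cite{Dud}, and our admissible control is an adapted version of the chaining argument. The converse rests on a Cameron--Martin shift. Section \ref{sec:LQ} uses standard tools: penalization, occupation measures, and the link between Fisher information and the cost of confining a Brownian motion (see e.g.\ \cite{LS}).

The plan is the following.
\begin{itemize}
\item Section \ref{sec:form} states the constrained problem.
\item Section \ref{sec:ref} rewrites the state equation and compares it with a convolution by $K$.
\item Section \ref{sec:sol} proves the criterion \eqref{D}, the estimate of the value function and, under concavity, the existence of an optimal feedback.
\item Section \ref{sec:LQ} treats the LQ case. It gives the verification theorem and the asymptotics as $x\to\infty$. For the kernels of \cite{GMR} with positive instantaneous effect and unrestricted spending, it also gives the exact constant in the blow-up as $x\downarrow0$.
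\end{itemize}

\section{Formulation of the problem}\label{sec:form}

Let $(W(t))_{t\ge0}$ be a real Brownian motion with augmented filtration $(\mathcal F_t)$, and fix $T,d>0$. Let $\U$ be the set of progressively measurable processes in $L^2(\Omega\times[0,T])$ with values in a set $U\subset\R$. The goodwill $X=X^{x,u}$ solves
\begin{equation}\label{state}
\begin{cases}
dX(t)=\Big[a_0X(t)+a_1\E X(t)+\displaystyle\int_{[0,d]}u(t-\xi)\,b(d\xi)\Big]dt+\sigma\,dW(t),\\[6pt]
X(0)=x,\qquad u=\delta\ \text{ on }[-d,0).
\end{cases}
\end{equation}
Starting at time $0$ is no restriction.

\begin{assumption}\label{A1}
$a_0,a_1\in\R$, $\sigma>0$, $\delta\in L^2(-d,0)$, $U$ is a nonempty closed interval, and $b$ is a finite nonnegative Borel measure on $[0,d]$.
\end{assumption}

In \cite{GMR}, $b$ is the sum of an atom of mass $b_0\ge0$ at zero and a density $b_1(-\xi)\ge0$ in $L^2$. Here pointwise delays are allowed as well. For $r\in\R$ the planner maximizes
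\[
J(x;u)=\E\Big[\int_0^Te^{-rt}f\big(t,X(t),\E X(t),u(t),\E u(t)\big)dt+e^{-rT}g\big(X(T),\E X(T)\big)\Big].
\]

\begin{assumption}\label{A2}
The functions $f,g$ are Borel, and for some $C_0,\ell>0$
\begin{gather*}
-C_0(1+x^2+m^2+u^2+z^2)\le f(t,x,m,u,z)\le C_0(1+|x|+|m|+|u|+|z|)-\ell u^2,\\
-C_0(1+x^2+m^2)\le g(x,m)\le C_0(1+|x|+|m|).
\end{gather*}
\end{assumption}

Both assumptions hold throughout. The admissible controls and the value function are
\[
\U_+(x)=\big\{u\in\U:\ X^{x,u}\ge0\text{ on }[0,T]\text{ a.s.}\big\},\qquad
V(x)=\sup_{u\in\U_+(x)}J(x;u),
\]
with $\sup\emptyset=-\infty$.

We write $|\cdot|_p$ and $\|\cdot\|_p$ for the norms of $L^p(\Omega)$ and $L^p(\Omega\times[0,T])$. We set $\langle u,u'\rangle=\E\int_0^Te^{-rt}uu'\,dt$; the associated norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Positive constants $c,C$ may change from line to line and depend on the fixed data, but not on $x$ or $u$. Finally, $(k*u)(t)=\int_0^tk(t-s)u(s)\,ds$.

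\section{Carryover effect: reformulation of the state equation}\label{sec:ref}

Set $\bar a=a_0+a_1$ and, for $t\ge0$,
\[
K(t)=b([0,t]),\qquad k(t)=\int_{[0,t]}e^{a_0(t-\xi)}b(d\xi),\qquad \bar k(t)=\int_{[0,t]}e^{\bar a(t-\xi)}b(d\xi).
\]
As in \cite{GM,GMR}, the lifted state is $Y(s)=(X(s),Y_1(s))\in H:=\R\times L^2(0,d)$. Here
\[
Y_1(s)(\tau)=\int_{(\tau,d]}u(s+\tau-\xi)\,b(d\xi)
\]
is the inflow at time $s+\tau$ due to spending before $s$; it vanishes for $\tau\ge d$. Variation of constants and Fubini's theorem give, for $s\le t$,
\begin{equation}\label{flow}
\begin{split}
X(t)={}&e^{a_0(t-s)}X(s)+\int_s^te^{a_0(t-\tau)}\big[Y_1(s)(\tau-s)+a_1\E X(\tau)\big]d\tau\\
&+\int_s^tk(t-\tau)u(\tau)\,d\tau+\sigma\int_s^te^{a_0(t-\tau)}dW(\tau).
\end{split}
\end{equation}
The same computation, applied separately to $\E X$ and $X-\E X$, gives
\begin{equation}\label{rep}
X^{x,u}=y_x+N+k*(u-\E u)+\bar k*\E u,
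\end{equation}
where
\begin{gather*}
y_x(t)=e^{\bar at}x+\int_0^te^{\bar a(t-s)}Y_1(0)(s)\,ds,\\
N(t)=e^{a_0t}M(t),\qquad M(t)=\sigma\int_0^te^{-a_0s}dW(s).
\end{gather*}
Let $\kappa=e^{(|a_0|+|a_1|)T}$. On $[0,T]$ both $k$ and $\bar k$ lie between $K/\kappa$ and $\kappa K$, and $|N|\le\kappa|M|$. The function $Y_1(0)\in L^2$ depends only on $\delta$ and $b$, so
\begin{equation}\label{y}
x/\kappa-C\sqrt t\le y_x(t)\le\kappa x+C\sqrt t\qquad(x\ge0).
\end{equation}
By \eqref{rep} and Assumption \ref{A2}, $J$ is finite, $J(x;\cdot)$ is bounded above, and
\begin{equation}\label{coer}
-C(1+\|u\|^2)\le J(x;u)\le C-c\|u\|^2\qquad(|x|\le1).
\end{equation}

The next proposition removes the mean field term from the constraint, whatever the sign of $a_1$.

\begin{proposition}\label{comp}
Let $u$ and $w\ge0$ be progressively measurable and integrable, and set $\widehat w=\kappa w+\kappa^3\E w$. Then
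\begin{align}
X^{x,u}&\le y_x+N+\kappa K*(|u|+\E|u|),\label{up}\\
X^{x,u+\widehat w}&\ge X^{x,u}+K*w.\label{low}
\end{align}
\end{proposition}

\begin{proof}
The first inequality follows from \eqref{rep}, since $k\le\kappa K$ and $|\bar k-k|\le\kappa K$. For the second,
\[
X^{x,u+\widehat w}-X^{x,u}=\kappa k*w+\big((\kappa+\kappa^3)\bar k-\kappa k\big)*\E w,
\]
and we have $\kappa k\ge K$ and $\kappa^3\bar k\ge\kappa^2K\ge\kappa k$.
\end{proof}

\section{Solution of the constrained problem}\label{sec:sol}

\subsection{The strategy of solution}

We split the noise accumulated at time $t$ into increments over intervals that shrink geometrically towards $t$. An increment over an interval of length $\tau$ is known a time of order $\tau$ before $t$. It can therefore be offset, at a price that grows with $1/K(\tau)$. To keep the expected cost finite, we offset only its excess over a threshold of order $\sqrt{\tau\log(1/(\tau K(\tau)))}$. The initial goodwill has to cover the sum of the thresholds, and this sum is finite exactly under \eqref{D}.

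To make this quantitative we define, for $A\ge1$ and $0<x\le\sqrt T$,
\begin{gather}
\varphi_A(t)=\log^+\frac1{AK(t)}\in[0,\infty],\qquad D(A)=\int_0^{\sqrt T}\sqrt{\varphi_A(\rho^2)}\,d\rho,\notag\\
\mathcal A(x)=\inf\{A\ge1:\ D(A)\le x\},\qquad
\mathcal P(x)=\mathcal A(x)^2+\int_{x^2}^T\frac{dt}{tK(t)^2}.\label{P}
\end{gather}
The function $\varphi_A$ is nonincreasing, and $\varphi_A\le\varphi_1\le\varphi_A+\log A$. Under \eqref{D} we have $K>0$ on $(0,\infty)$, and by dominated convergence $D$ is continuous and tends to $0$ at infinity. In that case $\mathcal P(x)<\infty$ and $D(\mathcal A(x))\le x$. Since $K$ is bounded, $\mathcal P(x)\to\infty$ as $x\downarrow0$.

\subsection{A necessary condition}

\begin{proposition}\label{nec}
Let $1<p<\infty$ and $q=p/(p-1)$. Let $t\in(0,T]$, $c_0\ge0$, $A\ge1$, and let $w\ge0$ be progressively measurable with $\|w\|_p\le A$. If $c_0+N(t)+(K*w)(t)\ge0$ a.s., then
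\begin{equation}\label{test}
\int_0^{\sqrt t}\sqrt{\varphi_A(\rho^2)}\,d\rho\le C\big(c_0+t^{1/q}\max\{1,AK(t)\}\big),
\end{equation}
with $C$ independent of $t,c_0,A,w$.
\end{proposition}

\begin{proof}
Fix $R>0$. For $n\ge0$ set
\[
\tau_n=4^{-n}t,\qquad I_n=[t-\tau_n,t-\tau_{n+1}),\qquad \phi_n=\min\{\varphi_A(\tau_n),R\}.
\]
The sequence $\phi_n$ is nondecreasing. Let $\phi_{-1}=0$ and $\theta_n=\sqrt{\phi_n-\phi_{n-1}}$. Define a deterministic $h\in L^2(0,t)$ and a martingale $Z$ by
\[
h=\theta_n\sqrt{\frac2{(q-1)|I_n|}}\ \text{ on }I_n,\qquad
Z(s)=\exp\Big(-\int_0^sh\,dW-\frac12\int_0^sh^2\Big).
\]
By the Cameron--Martin formula,
\[
\E[Z(t)N(t)]=-\sigma\int_0^te^{a_0(t-s)}h(s)\,ds\le-c\sum_n\sqrt{\tau_n}\,\theta_n .
\]
For $s\in I_n$ we have $|Z(s)|_q=\exp(\frac{q-1}2\int_0^sh^2)\le e^{\phi_n}$ and $K(t-s)\le K(\tau_n)$. Since $w$ is adapted, $\E[Z(t)w(s)]=\E[Z(s)w(s)]$. H\"older's inequality on each $\Omega\times I_n$ then gives
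\[
\E\big[Z(t)(K*w)(t)\big]\le\sum_nAK(\tau_n)e^{\phi_n}\tau_n^{1/q}\le Ct^{1/q}\max\{1,AK(t)\}.
\]
Multiply the hypothesis by $Z(t)$ and take expectations. This bounds $\sum_n\sqrt{\tau_n}\theta_n$ by the right side of \eqref{test}. Finally $\sqrt{\phi_n}\le\sum_{j\le n}\theta_j$, so
\[
\int_0^{\sqrt t}\sqrt{\min\{\varphi_A(\rho^2),R\}}\,d\rho\le\sum_{n\ge1}\sqrt{\tau_n\phi_n}\le2\sum_{j\ge0}\sqrt{\tau_j}\,\theta_j .
\]
We conclude by letting $R\to\infty$.
\end{proof}

\subsection{Explicit construction of an admissible control}

\begin{proposition}\label{suf}
Assume \eqref{D} and let $2\le p<\infty$. For every $\varepsilon\in(0,\sqrt T]$ there is a progressively measurable $w\ge0$ such that, almost surely,
\begin{equation}\label{dom}
(K*w)(t)\ge|M(t)|+\sqrt t-C\varepsilon\qquad\text{for all }t\in[0,T].
\end{equation}
Moreover $\|w\|_2^2\le C\mathcal P(\varepsilon)$ and $\sup_s|w(s)|_p<\infty$. The constant $C$ does not depend on $\varepsilon$.
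\end{proposition}

\begin{proof}
Let $A=\mathcal A(\varepsilon)$ and $\tau_n=2^{-n}T$, $n\ge0$. Let $O_n(s)$ be the oscillation of $M$ on $[(s-8\tau_n)^+,s]$. The process $M$ is a Brownian motion run with a deterministic clock of bounded speed. So by the reflection principle there is $c_p>0$ such that
\begin{equation}\label{tail}
\big|(O_n(s)-\theta\sqrt{\tau_n})^+\big|_p\le C\sqrt{\tau_n}\,e^{-c_p\theta^2}\qquad(\theta\ge0).
\end{equation}
For $s\ge\tau_n$ define $\theta_n(s)\ge0$ by
\[
c_p\theta_n(s)^2=\log\frac s{\tau_n}+\log^+\frac{\varepsilon^2}{\tau_n}+\varphi_A(\tau_n),
\]
and set
\[
w_1(s)=\sum_{n:\ \tau_n\le s}\frac{\big(O_n(s)-\theta_n(s)\sqrt{\tau_n}\big)^+}{\tau_nK(\tau_n)},\qquad
w_2(s)=\frac{\mathbf 1_{\{s\ge\varepsilon^2\}}}{\sqrt s\,K(s)} .
\]

\emph{Step 1: the pathwise bound.}
Fix $t\in(0,T]$ and choose $j$ with $4\tau_j\le t<8\tau_j$. By continuity $M(t)=\sum_{n\ge j}\Delta_n$, where
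\[
\Delta_j=M(t-2\tau_j)-M(0),\qquad \Delta_n=M(t-2\tau_n)-M(t-4\tau_n)\quad(n>j).
\]
For $n\ge j$ and $s\in[t-2\tau_n,t-\tau_n]$ we have
\[
s\ge\tau_n,\qquad O_n(s)\ge|\Delta_n|,\qquad K(t-s)\ge K(\tau_n),\qquad\theta_n(s)\le\theta_n(t).
\]
Integrating the $n$th term of $w_1$ over this interval, which has length $\tau_n$, we get
\[
(K*w_1)(t)\ge\sum_{n\ge j}\big(|\Delta_n|-\theta_n(t)\sqrt{\tau_n}\big)^+\ge|M(t)|-\sum_{n\ge j}\theta_n(t)\sqrt{\tau_n}.
\]
By subadditivity of the square root, the three terms defining $\theta_n$ contribute to the last sum at most $C\sqrt t$, $C\varepsilon$ and $CD(A)\le C\varepsilon$. For the third we used $\varphi_A(\tau_n)\le\varphi_A(\rho^2)$ for $\rho\in[\sqrt{\tau_{n+1}},\sqrt{\tau_n}]$. Hence
\[
(K*w_1)(t)\ge|M(t)|-C_1(\sqrt t+\varepsilon).
\]
If $t\ge4\varepsilon^2$, then $(K*w_2)(t)\ge\int_{t/4}^{t/2}s^{-1/2}ds\ge\sqrt t/3$, because $K(t-s)\ge K(s)$ for $s\le t/2$. So $3(K*w_2)(t)\ge\sqrt t-2\varepsilon$ for all $t$, and $w=w_1+3(C_1+1)w_2$ satisfies \eqref{dom}.

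\emph{Step 2: the cost.}
The function $w_2$ is bounded and $\|w_2\|_2^2\le\mathcal P(\varepsilon)$. By \eqref{tail},
\[
|w_1(s)|_p\le\frac Cs\sum_{\tau_n\le s}\sqrt{\tau_n}\,\omega_n,\qquad
\omega_n=\min\Big\{1,\frac{\tau_n}{\varepsilon^2}\Big\}\min\Big\{A,\frac1{K(\tau_n)}\Big\}.
\]
This is bounded in $s$, since $\omega_n\le A\tau_n/\varepsilon^2$. The Cauchy--Schwarz inequality gives $|w_1(s)|_p^2\le Cs^{-3/2}\sum_{\tau_n\le s}\sqrt{\tau_n}\,\omega_n^2$. Integrating in $s$,
\[
\|w_1\|_2^2\le C\sum_n\omega_n^2\le CA^2+C\sum_{\tau_n\ge2\varepsilon^2}K(\tau_n)^{-2}\le C\mathcal P(\varepsilon).
\]
In the last step we used $K(\tau_n)^{-2}\log2\le\int_{\tau_n/2}^{\tau_n}t^{-1}K(t)^{-2}dt$.
\end{proof}

\subsection{Solvability, size of the value function and optimal feedback}

We can now prove the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
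\item The set $\U_+(x)$ is nonempty, or equivalently $V(x)$ is finite, if and only if $x>0$, $\sup U=+\infty$ and \eqref{D} holds. If \eqref{D} fails, then $\operatorname{ess\,inf}X^{x,u}(t)=-\infty$ for all $x\in\R$, $u\in\U$ and $t\in(0,T]$.
\item If $\sup U=+\infty$ and \eqref{D} holds, there is $C\ge1$ such that, for all sufficiently small $x>0$,
\[
C^{-1}\mathcal P(Cx)\le-V(x)\le C\,\mathcal P(x/C),
\]
with $\mathcal P$ given by \eqref{P}.
\item Suppose that $\U_+(x)\ne\emptyset$, that $g$ is concave, and that $f+\ell u^2$ is concave in $(x,m,u,z)$. Then there is a unique optimal control $u^*$. It is not deterministic on any time interval. If $Y^*$ is its lifted state, there is a Borel map $F:[0,T]\times H\to U$ such that $u^*(t)=F(t,Y^*(t))$, $dt\otimes d\PP$-a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency and upper bound.}
Let $x>0$, $\sup U=+\infty$ and \eqref{D} hold. Fix $\bar u\in U$, take $w$ from Proposition \ref{suf} with $p=2$, and set $u=\bar u+L\widehat w\in\U$ with $L>0$. By \eqref{rep}, \eqref{y}, \eqref{low} and \eqref{dom},
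\[
X^{x,u}(t)\ge x/\kappa-C\sqrt t-\kappa|M(t)|+L\big(|M(t)|+\sqrt t-C\varepsilon\big).
\]
Take $L=\max\{C,\kappa\}$ and $\varepsilon=\min\{x/(\kappa CL),\sqrt T\}$. Then $u\in\U_+(x)$ and $\|u\|^2\le C\mathcal P(\varepsilon)$. With \eqref{coer}, this also gives the upper bound in 2.

\emph{Necessity and lower bound.}
Given $u\in\U$, set $w=\kappa(|u|+\E|u|)$ and $A=1+\|w\|_2$. If $X^{x,u}(t)$ is essentially bounded below for some $t>0$, then \eqref{up} and Proposition \ref{nec} imply \eqref{D}. If $\sup U<\infty$, then by \eqref{rep} $X^{x,u}(T)-N(T)$ is bounded above by a constant, so $u\notin\U_+(x)$. Clearly $\U_+(x)=\emptyset$ for $x<0$.

Now let $0\le x\le\sqrt T$ and $u\in\U_+(x)$. For $t\ge x^2$, \eqref{y} and \eqref{up} give $(K*w)(t)\ge(N(t)+C\sqrt t)^-$. The variance of $N(t)$ is comparable to $t$, so taking expectations yields $K(t)\int_0^t\E w(s)\,ds\ge c\sqrt t$. By Hardy's inequality,
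\begin{equation}\label{hardy}
\|w\|_2^2\ge\frac14\int_0^T\Big(\frac1t\int_0^t\E w(s)\,ds\Big)^2dt\ge c\int_{x^2}^T\frac{dt}{tK(t)^2}.
\end{equation}
For $x=0$ the right side is infinite, which completes the proof of 1.

For $x>0$, apply Proposition \ref{nec} with $p=2$ and $c_0=Cx$ at every $t\in(0,x^2]$ such that $AK(t)\le1$. Since $K$ is monotone and $\varphi_A$ vanishes where $AK>1$, we obtain
\[
\int_0^x\sqrt{\varphi_A(\rho^2)}\,d\rho\le C_2x
\]
for a constant $C_2\ge1$. By monotonicity $\varphi_A(x^2)\le C_2^2$. So for $A'=e^{C_2^2}A$ the function $\varphi_{A'}$ vanishes on $[x^2,T]$, and $D(A')\le C_2x$. Hence $\mathcal A(C_2x)\le A'$ whenever $C_2x\le\sqrt T$. Together with \eqref{hardy} this gives $\mathcal P(C_2x)\le C(1+\|u\|^2)$. The lower bound in 2 follows from \eqref{coer}, since $\mathcal P$ is nonincreasing and $\mathcal P(0+)=\infty$.

\emph{Proof of 3.}
By \eqref{rep}, $\U_+(x)$ is closed and convex in $L^2$, and $J(x;\cdot)$ is continuous and strongly concave. So there is a unique maximizer $u^*$; let $X^*$ be its state. If $u^*$ were deterministic on $(s,t)$, then by \eqref{flow} $X^*(t)$ would be a nondegenerate Gaussian variable given $\mathcal F_s$, which contradicts $X^*(t)\ge0$.

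Fix $s<T$. For $t\ge s$ let $\mathcal G_t$ be the completed $\sigma$-field generated by $Y^*(s)$ and by $W(\tau)-W(s)$, $s\le\tau\le t$. Since $Y^*(s)$ is independent of these increments, this filtration is right-continuous. Set $\tilde u=u^*$ on $[0,s]$ and, in a progressively measurable version,
\[
\tilde u(t)=\E[u^*(t)\,|\,\mathcal G_t]=\E[u^*(t)\,|\,\mathcal G_T]\qquad(t>s).
\]
The two expressions agree because the increments of $W$ after $t$ are independent of $\mathcal F_t$. Then $\tilde u\in\U$ and $\E\tilde u=\E u^*$, so the mean goodwill is unchanged. By \eqref{flow}, $X^{x,\tilde u}(t)=\E[X^*(t)\,|\,\mathcal G_T]\ge0$ for $t\ge s$. Jensen's inequality gives $J(x;\tilde u)\ge J(x;u^*)$, and so $\tilde u=u^*$ by uniqueness.

Thus $\eta^{-1}\int_s^{s+\eta}u^*(t)\,dt$ is $\mathcal G_{s+\eta}$-measurable for all small $\eta>0$. If $s$ is a Lebesgue point of $t\mapsto u^*(t)\in L^2(\Omega)$, it follows that $u^*(s)$ is $\mathcal G_s$-measurable. So $u^*(s)=\E[u^*(s)\,|\,Y^*(s)]$ for a.e.\ $s$. We take for $F$ a Borel version of the conditional expectation of $u^*$ given $(s,Y^*(s))$ on the product space $[0,T]\times\Omega$.
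\end{proof}

For $x>0$, Propositions \ref{nec} and \ref{suf} give the same criterion for the existence of an admissible control if $L^2$ is replaced by $L^p$ in the definition of $\U$, for any $1<p<\infty$.

In the next statement $\asymp$ means comparability up to constants, as $t\downarrow0$ or $x\downarrow0$.

\begin{corollary}\label{ex}
Let $\sup U=+\infty$.
\begin{enumerate}
\item If $b(\{0\})>0$, then $-V(x)\asymp\log(1/x)$.
\item If $K(t)\asymp t^\nu$ with $\nu>0$, then $-V(x)\asymp x^{-4\nu}$.
\item Let $\log(1/K(t))\asymp t^{-\alpha}$. If $0<\alpha<1$, then $\log(-V(x))\asymp x^{-2\alpha/(1-\alpha)}$. If $\alpha\ge1$, then $V\equiv-\infty$.
\item If $\log(1/K(t))\asymp t^{-1}|\log t|^{-\beta}$, then $V$ is finite on $(0,\infty)$ if and only if $\beta>2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{D} is checked directly. In case 1, $\mathcal A$ is bounded and the integral in \eqref{P} is of order $\log(1/x)$. In case 2, rescaling $\rho$ by $A^{-1/(2\nu)}$ gives $D(A)\asymp A^{-1/(2\nu)}$ for large $A$, so both terms of $\mathcal P$ are of order $x^{-4\nu}$. In case 3 with $\alpha<1$, rescaling $\rho$ by $(\log A)^{-1/(2\alpha)}$ gives $D(A)\asymp(\log A)^{-(1-\alpha)/(2\alpha)}$, while the integral in \eqref{P} is at most $\exp(Cx^{-2\alpha})$.
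\end{proof}

\section{The Linear Quadratic (LQ) case}\label{sec:LQ}

From now on $\sup U=+\infty$, \eqref{D} holds, $x>0$, and the rewards are those of \cite{GMR}:
\[
f=\alpha_0x-\alpha_1m-\beta_0u-\gamma_0u^2-\beta_1z-\gamma_1z^2,\qquad g=\lambda_0x-\lambda_1m,
\]
with real coefficients, $\gamma_0>0$ and $\gamma_1\ge0$. All of Theorem \ref{main} applies. We denote the optimal control by $u^*_x$ and set $Q(u)=\gamma_0\|u\|^2+\gamma_1\|\E u\|^2$.

\subsection{Fundamental identity and verification theorem}

Let $\mathcal M$ be the set of nonnegative progressively measurable processes in $L^2(\Omega\times[0,T])$. For $\mu\in\mathcal M$ define
\begin{align*}
\pi^\mu(s)={}&(\alpha_0-\alpha_1)\int_s^Te^{-r(t-s)}\bar k(t-s)\,dt+(\lambda_0-\lambda_1)e^{-r(T-s)}\bar k(T-s)-\beta_0-\beta_1\\
&+\int_s^Te^{-r(t-s)}\Big(k(t-s)\,\E[\mu(t)\,|\,\mathcal F_s]+(\bar k-k)(t-s)\,\E\mu(t)\Big)dt .
\end{align*}
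With $\Pi_U$ the projection onto $U$, let
\begin{equation}\label{umu}
u^\mu(s)=\Pi_U\Big(\frac{\pi^\mu(s)-2\gamma_1z(s)}{2\gamma_0}\Big),\qquad z(s)=\E u^\mu(s).
\end{equation}
For each $s$ this is a scalar equation $z=G_s(z)$ with $G_s$ continuous and nonincreasing. It has a unique solution, which lies between $0$ and $G_s(0)$. Hence $u^\mu\in\U$. Set
\[
v^\mu(x)=J(x;u^\mu)+\langle\mu,X^{x,u^\mu}\rangle,\qquad R^\mu=\pi^\mu-2\gamma_0u^\mu-2\gamma_1\E u^\mu .
\]

\begin{proposition}\label{fund}
For all $\mu\in\mathcal M$ and $u\in\U$,
\begin{equation}\label{id}
v^\mu(x)=J(x;u)+\langle\mu,X^{x,u}\rangle+Q(u-u^\mu)+\langle R^\mu,u^\mu-u\rangle .
\end{equation}
The last term is nonnegative, and it vanishes if $U=\R$.
\end{proposition}

\begin{proof}
By \eqref{rep} and Fubini's theorem, $J(x;u)+\langle\mu,X^{x,u}\rangle$ equals $\langle\pi^\mu,u\rangle-Q(u)$ plus a term independent of $u$. Expanding this quadratic functional around $u^\mu$ gives \eqref{id}. The last assertion is the variational characterization of the projection in \eqref{umu}.
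\end{proof}

For $\mu=0$, \eqref{id} shows that $v^0$ is the value without the state constraint. It is attained at the deterministic control
\[
u^0=\Pi_U\Big(\frac{\pi^0}{2(\gamma_0+\gamma_1)}\Big).
\]
This part does not use \eqref{D} or $x>0$, and for $U=\R$ it is the solution found in \cite{GMR}.

\begin{theorem}\label{ver}
Under the hypotheses of this section,
\[
V(x)=\inf_{\mu\in\mathcal M}v^\mu(x),\qquad\text{and}\qquad Q(u^*_x-u^\mu)\le v^\mu(x)-V(x)\quad\text{for all }\mu\in\mathcal M .
\]
In particular, $u\in\U_+(x)$ is optimal if and only if the last three terms of \eqref{id} tend to zero along some sequence $\mu_n\in\mathcal M$, and then $u^{\mu_n}\to u$ in $L^2$. The infimum is not attained.
\end{theorem}

\begin{proof}
Taking $u=u^*_x$ in \eqref{id} gives the error bound, and hence $v^\mu\ge V$.

Let $u_n$ maximize $J(x;u)-\frac n2\|(X^{x,u})^-\|^2$ over $\U$. Write $X_n=X^{x,u_n}$ and set $\mu_n=nX_n^-$. The penalized functional and the strictly concave functional $J(x;u)+\langle\mu_n,X^{x,u}\rangle$ have the same derivative at $u_n$. So $u_n=u^{\mu_n}$ and
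\[
V(x)\le v^{\mu_n}(x)=J(x;u_n)-n\|X_n^-\|^2 .
\]
It follows that $(u_n)$ is bounded and $\|X_n^-\|\to0$. By convexity, every weak limit point of $(u_n)$ belongs to $\U_+(x)$, and $J(x;\cdot)$ is weakly upper semicontinuous. Hence $\limsup_nJ(x;u_n)\le V(x)$, and $v^{\mu_n}(x)\to V(x)$. The characterization of optimality now follows from \eqref{id}.

Suppose that $v^\mu(x)=V(x)$. Then $u^*_x=u^\mu$ and $\langle\mu,X^{x,u^*_x}\rangle=0$. The goodwill is a continuous semimartingale with quadratic variation $\sigma^2t$, so by the occupation times formula it spends zero time at $0$. Thus $\mu=0$ and $u^*_x$ is deterministic, contrary to Theorem \ref{main}.
\end{proof}

\subsection{Comparison with the unconstrained problem}

\begin{theorem}\label{far}
Let $\Theta=\min_{0<t\le T}e^{2\bar at}/(2\operatorname{Var}N(t))$. Under the hypotheses of this section,
\[
\lim_{x\to\infty}\frac{\log\big(v^0(x)-V(x)\big)}{x^2}=\lim_{x\to\infty}\frac{\log\|u^*_x-u^0\|^2}{x^2}=-\Theta .
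\]
\end{theorem}

\begin{proof}
Let $X^0=X^{x,u^0}$. It differs from $S(t)=e^{\bar at}x+N(t)$ by a bounded deterministic function independent of $x$. By \eqref{rep} and Theorem \ref{ver},
\[
|X^0(t)^-|_2^2\le|X^{x,u^*_x}(t)-X^0(t)|_2^2\le C\|u^*_x-u^0\|^2\le C\big(v^0(x)-V(x)\big).
\]
At a time $t$ attaining $\Theta$, the left side equals $\exp(-(\Theta+o(1))x^2)$. It remains to bound $v^0-V$ from above.

Fix $\eta\in(0,1/\kappa)$ and let $x\ge1$. Let $\tau$ be the first time at which $S=\eta x$, or $T$ if there is no such time. Before $\tau$ we have $X^0\ge\eta x-C$. Let $M',N'$ be defined as $M,N$, and $w'$ as in Proposition \ref{suf}, from the Brownian motion $W(\tau+\cdot)-W(\tau)$. For $\tau<t\le T$,
\[
S(t)=e^{a_0(t-\tau)}\eta x+xe^{\bar a\tau}\big(e^{\bar a(t-\tau)}-e^{a_0(t-\tau)}\big)+N'(t-\tau).
\]
So there is a constant $L$, independent of $x$ and $\eta$, such that
\[
X^0(t)\ge\eta x/\kappa-C-Lx\big(\sqrt{t-\tau}+|M'(t-\tau)|\big).
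\]
Set $w(s)=Lx\,w'(s-\tau)\mathbf 1_{\{s>\tau\}}$, with $\varepsilon$ in \eqref{dom} so small that $LC\varepsilon\le\eta/(2\kappa)$. By \eqref{low}, $u^0+\widehat w\in\U_+(x)$ for large $x$. The process $w'$ is independent of $\mathcal F_\tau$ and $R^0$ is bounded, so \eqref{id} gives
\[
v^0(x)-V(x)\le C\big(\|w\|_2^2+\|w\|_1\big)\le C_\eta x^2\,\PP(\tau<T).
\]
On $\{\tau<T\}$ the continuous centered Gaussian process $-e^{-\bar at}N(t)$ reaches the level $(1-\kappa\eta)x$. Its maximal variance is $1/(2\Theta)$. By the Borell--TIS inequality, its supremum exceeds the mean of that supremum by $y>0$ with probability at most $e^{-\Theta y^2}$. Hence
\[
\PP(\tau<T)\le\exp\big(-(\Theta(1-\kappa\eta)^2+o(1))x^2\big),
\]
and we let $\eta\downarrow0$.
\end{proof}

\subsection{Exact blow-up in the presence of an instantaneous effect}

For $\psi\in H^1_0(0,\infty)$ with $\int\psi^2=1$ and $\int\xi^2\psi^2<\infty$, define
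\[
\mathcal E(\psi)=\gamma_0\int_0^\infty\Big(\psi'+\frac\xi2\psi\Big)^2d\xi+\frac{\gamma_1}4\Big(\int_0^\infty\xi\psi^2\,d\xi\Big)^2,
\]
and let $\mathcal E_*$ be the infimum of $\mathcal E$. If $\gamma_1=0$, then $\mathcal E_*=\gamma_0$, attained at the first odd Hermite function. The next theorem shows that the mean field cost enters the blow-up at leading order, while the distributed lag does not.

\begin{theorem}\label{const}
Let $U=\R$, and let $b$ be the sum of an atom of mass $b_0>0$ at zero and a nonnegative density in $L^2(0,d)$. Then
\[
\lim_{x\downarrow0}\frac{-V(x)}{\log(1/x)}=\frac{2\sigma^2}{b_0^2}\,\mathcal E_* .
\]
\end{theorem}

\begin{proof}
By \eqref{id}, $v^0(x)-V(x)=\min_{\U_+(x)}Q(u-u^0)$. Here $\sqrt Q$ is a norm, $v^0$ is bounded near $0$, and $V(0+)=-\infty$. So it suffices to prove the claim with $\min_{\U_+(x)}Q$ in place of $-V(x)$. We write $dX=B(t)\,dt+\sigma\,dW$ for \eqref{state}.

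\emph{Lower bound.}
Let $u$ be the minimizer and fix a small $\eta>0$. By Corollary \ref{ex}, $\|u\|^2+\|B\|^2\le C\log(1/x)$. Since $b((0,\eta])\le C\sqrt\eta$, we also have
\begin{equation}\label{drift}
\|(B-b_0u)\mathbf 1_{[0,\eta]}\|_2\le C+C\sqrt\eta\,\|u\|.
\end{equation}
Let $L_x=\log(\eta/x^2)$, and let $\Lambda_x$ be the law of
\[
(\xi,a)=\Big(\frac{X(t)}{\sigma\sqrt t},\ \frac{\sqrt t\,B(t)}\sigma\Big)\qquad\text{under }\PP\otimes\frac{dt}{tL_x}\text{ on }\Omega\times[x^2,\eta].
\]
The second moments of $\Lambda_x$ stay bounded as $x\downarrow0$; for $\xi$ this follows from Hardy's inequality applied to $\int_0^tB$. By Jensen's inequality,
\begin{equation}\label{occ}
\frac1{\sigma^2L_x}\int_0^\eta\big(\gamma_0\E B^2+\gamma_1(\E B)^2\big)dt\ge\gamma_0\int a^2d\Lambda_x+\gamma_1\Big(\int a\,d\Lambda_x\Big)^2 .
\end{equation}
Let $\chi\in C_c^\infty(\R)$. It\^o's formula for a primitive of $\chi$, evaluated at $X(t)/(\sigma\sqrt t)$, gives
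\[
\int\Big[\Big(a-\frac\xi2\Big)\chi(\xi)+\frac12\chi'(\xi)\Big]d\Lambda_x=O(1/L_x).
\]
Let $\Lambda$ be any weak limit point of $\Lambda_x$. Let $\varrho$ be its first marginal and $\tilde a(\xi)$ the conditional mean of $a$ given $\xi$. Integrals of continuous functions of linear growth pass to the limit, so $\varrho'=(2\tilde a-\xi)\varrho$ in the sense of distributions on $\R$.

It follows that $\varrho$ has a density in $W^{1,1}(\R)$. Since $2\tilde a-\xi\in L^2(\varrho)$, its square root $\psi$ lies in $H^1(\R)$ and satisfies $\psi'+\xi\psi/2=\tilde a\psi$. The constraint $X\ge0$ forces $\psi=0$ on $(-\infty,0]$. Therefore
\[
\int a^2d\Lambda\ge\int_0^\infty\Big(\psi'+\frac\xi2\psi\Big)^2d\xi,\qquad\int a\,d\Lambda=\frac12\int_0^\infty\xi\psi^2\,d\xi .
\]
So the lower limit of the right side of \eqref{occ} is at least $\mathcal E_*$. As $L_x\sim2\log(1/x)$, the lower bound follows from \eqref{drift} by letting $\eta\downarrow0$.

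\emph{Upper bound.}
It is enough to consider functions $\psi$ supported on some $[0,R]$ and smooth there, which are positive on $(0,R)$, vanish at $0$ and $R$, and are affine near both endpoints. Indeed $\mathcal E(|\psi|)=\mathcal E(\psi)$, and a nonnegative $\psi$ can be approximated by nonnegative elements of $C_c^\infty(0,\infty)$. To these one adds a small multiple of a function of the above type, and normalizes.

For such $\psi$ consider the equation
\[
d\Xi=(\psi'/\psi)(\Xi)\,d\tau+d\widetilde W,\qquad\Xi(0)=R/2 .
\]
Near each endpoint this is a Bessel equation of dimension three. So it has a unique strong solution, which stays in $(0,R)$, and the law of $\Xi(\tau)$ converges in total variation to the invariant law $\psi^2d\xi$.

Since $\psi''/\psi$ is bounded, Girsanov's formula bounds the density of $\Xi(\tau)$, for $\tau\le1$, by $C\psi(\xi)p_\tau(R/2,\xi)$, where $p_\tau$ is the Dirichlet heat kernel of $(0,R)$. This is at most $C\psi^2$ near the endpoints, uniformly in $\tau\le1$. It is at most $C\psi^2$ everywhere for $\tau=1$, and by invariance the same bound holds for the density at all $\tau\ge1$. With $a(\xi)=\xi/2+\psi'(\xi)/\psi(\xi)$, we conclude that $\E a(\Xi(\tau))^2$ is bounded and
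\[
\gamma_0\E a(\Xi(\tau))^2+\gamma_1\big(\E a(\Xi(\tau))\big)^2\to\mathcal E(\psi)\qquad(\tau\to\infty).
\]

Let $t_0=(2x/(\sigma R))^2$. Use the time change $\tau=\log(1+t/t_0)$, with $d\widetilde W=(t+t_0)^{-1/2}dW$, and set $X(t)=\sigma\sqrt{t+t_0}\;\Xi(\tau)$. Then $X$ is positive and bounded, $X(0)=x$, and $dX=B\,dt+\sigma\,dW$ with $B(t)=\sigma(t+t_0)^{-1/2}a(\Xi(\tau))$. Hence
\[
Q(B)\sim2\sigma^2\mathcal E(\psi)\log(1/x),\qquad\int_0^T|B(t)|_2\,dt\le C .
\]
The process $X$ is the goodwill of the control $u$ that solves the Volterra equation
\[
\int_{[0,t]}u(t-\xi)\,b(d\xi)=\Gamma(t):=B(t)-a_0X(t)-a_1\E X(t)-Y_1(0)(t).
\]
Since $b_0>0$ and the rest of $b$ has an $L^2$ density, the solution is $u=\Gamma/b_0+h*\Gamma$ with a resolvent kernel $h\in L^2(0,T)$. Thus $u\in\U_+(x)$. By Minkowski's inequality,
\[
\|h*\Gamma\|_2\le\|h\|_2\int_0^T|\Gamma(t)|_2\,dt\le C.
\]
So $\|u-B/b_0\|\le C$, and $Q(u)\sim2\sigma^2b_0^{-2}\mathcal E(\psi)\log(1/x)$. Taking the infimum over $\psi$ ends the proof.
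\end{proof}

\end{document}
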